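# PRIMAL-DUAL STRUCTURE WITHOUT EIGENVECTORS: LARGEST ROOTS OF SMOOTH REAL-ROOTED POLYNOMIALS; LINKS TO HYPERBOLICITY CONES AND EPI-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the largest root of a monic real-rooted polynomial with smooth coefficients is, near any given point, the maximum of a compact family of quartic polynomials that are all active at that point. Coefficients of class $C^{4m}$ suffice, where $m$ is the multiplicity of the root. Thus the root is decomposable in the sense of Shapiro, although no matrix representation is assumed. It follows that every hyperbolicity cone reduces, at each boundary point, to the vertex of a convex cone by a polynomial map. The map satisfies Robinson's condition, but its derivative need not be onto. The main tool is a Kadison inequality for hyperbolic polynomials. An example shows that, in contrast with symmetric matrices, the family cannot always be kept active along a manifold of constant multiplicity.

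**Key words.** decomposable function, hyperbolic polynomial, cone reduction, $\mathcal{VU}$-decomposition, second-order expansion.

**AMS subject classifications.** Primary: 49J52, 90C31; Secondary: 26C10, 90C25

## 1. Introduction and motivation.

Much of second-order nonsmooth analysis rests on describing a function by finitely many smooth primal functions and one convex set of multipliers, all of which are active at the point of interest. Mifflin and Sagastizábal [16] developed such a description under the name of primal-dual gradient (`pdg`) structure. Shapiro's decomposable functions [21] have one that gives the function exactly on a neighborhood. The corresponding notion for sets is cone reduction [4, Section 3.4.4]. Once a description of this kind is available, second-order information comes from ordinary Hessians. The difficulty is to decide which functions have one.

The main nonpolyhedral example in these theories is the largest eigenvalue of a symmetric matrix. Its primal functions are built from a smooth basis of an invariant subspace [22], [16, Example 3.2]. On the other hand, the spectral abscissa in [16, Example 3.1] is not decomposable, and there two eigenvalues leave the real axis. This raises the question of whether the structure comes from eigenvectors or only from the reality of the roots.

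We prove that real roots are enough. If a monic polynomial depends smoothly on $x\in\mathbb R^n$ and has only real roots, then near each $\bar x$ its largest root $f$ satisfies

$$f(x)=\max_{\phi\in\Delta}\phi(x),\qquad \phi(\bar x)=f(\bar x)\ \text{ for all }\phi\in\Delta, \tag{1.1}$$

where $\Delta$ is a compact convex set of polynomials of degree at most four. The second condition is the essential one. For instance, $\max\{x,0\}^2$ is convex, fully amenable and twice epi-differentiable, but it has no such representation at $0$.

The result applies to hyperbolic polynomials, whose convex analysis is developed in [10], [3]. The Helton–Vinnikov theorem [11] represents such a polynomial by symmetric matrices on three-dimensional subspaces, but it does not supply minorants on a full neighborhood. The generalized Lax conjecture would have reduced our question for hyperbolicity cones to the matrix case. That conjecture holds for strictly hyperbolic polynomials [13], but the recent preprints [18], [19] give counterexamples in general. Our proofs use none of these results.

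For general real-rooted families, Bronshtein's theorem [6], [23] gives local Lipschitz continuity of the roots. To our knowledge, decomposability at a multiple root has so far been obtained only through a matrix representation or a similar algebraic structure. The transfer principles for spectral functions in [8], [9] also belong to the matrix setting.

The proof has three steps. A count of real zeros gives an analogue of Kadison's inequality [12] for every hyperbolicity cone. Its dual form produces parabolas of multipliers, which take the place of eigenvectors. We then approximate a smooth family near two points by a polynomial one, and place the graph of the new largest root in the boundary of a hyperbolicity cone. The approximation uses Nuij's root-splitting operator [17] in the manner of Wakabayashi [23].

The paper is organized as follows. Section 2 defines the structure and states the main theorem, and Section 3 gives three examples. Multiplier parabolas are constructed in Section 4 and primal functions in Section 5. Section 6 treats cones and symmetric functions of the roots. Section 7 derives second-order expansions. Section 8 shows that one feature of the `pdg` structure of eigenvalues, activity along a whole manifold, does not extend to roots.

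Our variational notation is that of [20]. We write $B_\delta$ for the closed Euclidean ball of radius $\delta$ about $0$, and $JF$ for the Jacobian of $F$. The $C^k$-norm of a function bounds its derivatives of orders $0,\dots,k$. The letter $C$ denotes constants that may change from line to line.

## 2. Function structure and main result.

### 2.1. Decomposable functions.

We call $f$ *$C^k$-decomposable at $\bar x$* if (1.1) holds near $\bar x$ for a compact convex subset $\Delta$ of a finite-dimensional space of $C^k$-functions. If $\Delta$ consists of polynomials of degree at most four, we say that $f$ has *quartic structure* at $\bar x$.

Let $F=(F_1,\dots,F_N)$ be a basis for the span of the functions $\phi-f(\bar x)$, $\phi\in\Delta$. Let $\sigma$ be the support function of the set of their coordinate vectors. Then (1.1) becomes

$$f(x)=f(\bar x)+\sigma(F(x)),\qquad F(\bar x)=0. \tag{2.1}$$

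This is the form used in [21], with a finite sublinear outer function. The $F_i$ are the primal functions and the coordinate vectors are the multipliers. We require neither transversality nor the coordinatewise complementarity of [16].

Quartic structure can be checked two points at a time. For $y\ne0$ write $x=t\,y/|y|+z$ with $z\perp y$, and define

$$\rho_y(x):=t^2(t-|y|)^2+|z|^2 .$$

This quartic polynomial vanishes exactly at $0$ and $y$. Its coefficients are bounded uniformly for $|y|\le1$.

LEMMA 2.1. *Let $k\ge1$ and $0<|y|\le\delta\le1$, and let $a$ have $C^{4k}$-norm at most $A$ on $B_\delta$. There is a polynomial $\tilde a$ of degree less than $4k$, with coefficients bounded by $CA$, such that*

$$|a-\tilde a|\le CA\,\rho_y^k\quad\text{on }B_\delta .$$

*Here $C$ depends only on $n$ and $k$.*

*Proof.* Use orthonormal coordinates $(t,z)$. Taylor's formula in $z$ gives

$$a(t,z)=\sum_{|\beta|<2k}z^\beta a_\beta(t)+O(A|z|^{2k}),\qquad a_\beta\in C^{4k-|\beta|}.$$

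Define $\tilde a$ by replacing each $a_\beta$ in the sum by its Hermite interpolant at $0$ and $|y|$, each node having multiplicity $2k-|\beta|$. The interpolation error is at most $CA\,|t(t-|y|)|^{2k-|\beta|}$, and its product with $|z^\beta|$ is at most $CA\rho_y^k$. The Newton coefficients of the interpolant are divided differences, so they are bounded by $CA$ independently of $y$. ☐

LEMMA 2.2. *Let $0<\delta\le1$. Suppose that for every $y\in B_\delta\setminus\{0\}$ there is a function $\phi_y$, with $C^4$-norm at most $A$ on $B_\delta$, such that*

$$\phi_y\le f+A\rho_y\ \text{ on }B_\delta,\qquad \phi_y(0)=f(0),\qquad \phi_y(y)=f(y).$$

*Then $f$ has quartic structure at $0$. The representation holds on $B_\delta$, with coefficients bounded in terms of $n$ and $A$. In particular, $C^4$-decomposability implies quartic structure.*

*Proof.* Apply Lemma 2.1 to $\phi_y$ with $k=1$. The polynomial $\tilde\phi_y-(C+1)A\rho_y$ lies below $f$ on $B_\delta$ and equals $f$ at $0$ and $y$. Its coefficients have a bound $A'$ independent of $y$. Take for $\Delta$ all polynomials of degree at most four that have coefficients bounded by $A'$, lie below $f$ on $B_\delta$, and equal $f$ at $0$. ☐

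### 2.2. Largest root functions.

A *real-rooted family* is a polynomial $P(x,\mu)$, monic in $\mu$ and with coefficients depending on $x$, whose roots in $\mu$ are real for every $x$ considered. We use two classical facts.

- **(Splitting)** Suppose a real monic polynomial has a real root of multiplicity $m$. For nearby real monic polynomials, the monic factor formed from the $m$ nearby roots depends analytically on the coefficients. This follows by writing the power sums of these roots as contour integrals.
- **(Rellich's theorem)** If a real-rooted family depends analytically on one real variable in an open interval, its roots can be labelled so that they are analytic there; see [1, Section 5].

THEOREM 2.3. *Let $P$ be a real-rooted family near $\bar x\in\mathbb R^n$ with largest root $f$. Let $m$ be the multiplicity of $f(\bar x)$, and suppose the coefficients of $P$ are of class $C^{4m}$. Then the following hold:*

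(i) *$f$ has quartic structure at $\bar x$.*

(ii) *Suppose $\bar x=0$, $P(0,\mu)=\mu^m$, and on $B_1$ the family is real-rooted with coefficients of $C^{4m}$-norm at most $A$. Then the radius on which (1.1) holds, and a bound on the coefficients of the members of $\Delta$, can be chosen to depend only on $n$, $m$ and $A$.*

Item (i) follows from (ii) by splitting, translating and rescaling. Item (ii) is proved in Section 5.

Degree four cannot be lowered. If $f(x)=-x^4$ and a cubic minorant $\phi$ were active at $0$ and at an interior point $y\neq0$, then $f-\phi=-x^2(x-y)^2$, which is negative elsewhere.

## 3. Specific largest root functions.

**Example 3.1.** Consider a real square matrix depending on $x$, not necessarily symmetric or diagonalizable. Suppose that at $\bar x$ the only eigenvalue of maximal real part is real, with algebraic multiplicity $m$, and that the entries are $C^{4m}$. If the $m$ nearby eigenvalues remain real for $x$ near $\bar x$, then splitting and Theorem 2.3 show that the spectral abscissa has quartic structure at $\bar x$.

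**Example 3.2.** Let $p$ be a real homogeneous polynomial of degree $d\ge1$ on a Euclidean space $E$. It is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $\lambda\mapsto p(X-\lambda e)$ has only real roots for every $X\in E$. These roots are called the *eigenvalues* of $X$, and their product is $p(X)/p(e)$. Theorem 2.3 applies to the largest eigenvalue at every point. Its composition with any $C^2$-map is therefore $C^2$-decomposable.

The *hyperbolicity cone* $K$ consists of the points whose eigenvalues are all nonnegative. By Gårding's theorem [10], this closed cone is convex. Its interior consists of the points whose eigenvalues are all positive, and contains $e$. For $p=\det$ on symmetric matrices and $e=I$, it is the positive semidefinite cone.

**Example 3.3.** For $u,v\in\mathbb R^3$, with indices taken modulo 3, consider the Choi–Lam form [7]

$$\Theta(u,v):=\sum_{i=1}^3(2u_i^2+u_{i-1}^2)v_i^2-(u^\top v)^2 .$$

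It is nonnegative. Indeed, when all $u_i\ne0$, the Cauchy–Schwarz inequality reduces this to $\sum_i(2+\tau_i)^{-1}\le1$, where $\tau_i=u_{i-1}^2/u_i^2$. Since $\tau_1\tau_2\tau_3=1$, that is the arithmetic-geometric mean inequality $\tau_1\tau_2+\tau_2\tau_3+\tau_3\tau_1\ge3$.

With $\mathbf 1=(1,1,1)^\top$, the family

$$P(u,v,\mu):=\big((\mu-\mathbf 1^\top v)^2-\Theta(u,v)\big)\big(\mu^2-\tfrac14|v|^2\big)$$

is thus real-rooted. Its largest root is

$$f(u,v)=\max\Big\{\mathbf 1^\top v+\sqrt{\Theta(u,v)},\ \tfrac12|v|\Big\}. \tag{3.1}$$

All four roots coincide exactly on $\mathcal M:=\{(u,v):v=0\}$. We return to this function in Section 8.

## 4. A Kadison inequality and multiplier parabolas.

Throughout this section $p$, $d$, $e$ and $K$ are as in Example 3.2, and

$$K^*:=\{g:\langle g,X\rangle\ge0\text{ for all }X\in K\}.$$

Let $\|X\|$ be the largest absolute value of an eigenvalue of $X$. Since $\|X\|e\pm X\in K$,

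$$|\langle g,X\rangle|\le\langle g,e\rangle\,\|X\|\qquad\text{for all }g\in K^*. \tag{4.1}$$

### 4.1. Counting real zeros.

Let $\mathcal S$ be the closure of the convex cone of triples

$$(M_0,M_1,M_2)=\sum_{i=1}^N(k_i,\ s_ik_i,\ s_i^2k_i),\qquad N\ge1,\quad k_i\in K,\quad s_i\in\mathbb R. \tag{4.2}$$

THEOREM 4.1. *Let $(M_0,M_1,M_2)\in\mathcal S$ and $r<r'$. If $p(M_1-\tau M_0)\ne0$ for all $\tau\in[r,r']$, then*

$$b:=M_2-(r+r')M_1+rr'M_0\in K .$$

*Proof.* The nonvanishing hypothesis is open and the conclusion is closed. So we may assume that (4.2) holds with $k_i\in\operatorname{int}K$ and with distinct $s_i\notin\{r,r'\}$. Then $b=\sum_i(s_i-r)(s_i-r')k_i$. After perturbing $k_1$ we may also assume $p(b)\ne0$.

When $p(X)\ne0$, let $\operatorname{sg}X$ be the number of positive eigenvalues of $X$ minus the number of negative ones. This signature is locally constant, odd, and invariant under positive scaling. Define

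$$T(\tau):=\sum_{i=1}^N\frac{(s_i-r)(s_i-r')}{s_i-\tau}\,k_i,\qquad R(\tau):=\frac{T(\tau)}{(\tau-r)(\tau-r')} .$$

The curve $Q(\tau):=T(\tau)\prod_i(s_i-\tau)$ is polynomial of degree at most $N-1$. Hence $p\circ Q$ has degree at most $d(N-1)$. It is not the zero polynomial, because $Q(s_i)$ is a nonzero multiple of $k_i$.

We follow $\operatorname{sg}R(\tau)$ as $\tau$ increases through $\mathbb R$. Since $\tau^3R(\tau)\to-b$ as $|\tau|\to\infty$, its total change is $-2\operatorname{sg}b$. There are three kinds of jump.

(a) At $s_i$ we have $(s_i-\tau)R(\tau)\to k_i$, so the jump is $-2d$.

(b) At $r$ the jump is $-2\operatorname{sg}T(r)$, and at $r'$ it is $2\operatorname{sg}T(r')$. The points $T(r)=M_1-r'M_0$ and $T(r')=M_1-rM_0$ are joined by a segment on which $p\ne0$. Therefore these two jumps cancel.

(c) All other jumps occur at zeros of $p\circ Q$. By Rellich's theorem, the eigenvalues of $Q(\tau)$ can be labelled analytically, and their product is $p(Q(\tau))/p(e)$. Together they have at most $d(N-1)$ zeros. These jumps therefore sum to at most $2d(N-1)$.

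Adding the jumps gives

$$-2\operatorname{sg}b\le-2dN+2d(N-1)=-2d .$$

So all eigenvalues of $b$ are positive. ☐

### 4.2. Multiplier parabolas.

We now dualize Theorem 4.1. The result joins a normal at a point $Y$ to a normal at a nearby point $\bar X$, by a parabola that never leaves $K^*$.

THEOREM 4.2. *Let $\bar X,Y\in K$ and $\gamma>0$. Suppose $\bar X$ has no eigenvalue in $(0,\gamma)$ and $\|Y-\bar X\|\le\varepsilon\le\gamma/4$. Let $g\in K^*$ satisfy $\langle g,e\rangle=1$ and $\langle g,Y\rangle=0$. Then there is a curve $G(s)=G_0+sG_1+s^2G_2$ such that*

(i) *$G(s)\in K^*$ for all $s\in\mathbb R$;*

(ii) *$G(1)=g$ and $\langle G(0),\bar X\rangle=0$;*

(iii) *$|\langle G_i,X\rangle|\le2(2\varepsilon/\gamma)^i\,\|X\|$ for all $X\in E$ and $i=0,1,2$.*

*Proof.* Put $\kappa:=\langle g,\bar X\rangle/\gamma$. If $\kappa=0$, take $G\equiv g$. So assume $\kappa>0$.

Let $\mathcal Q$ be the cone of curves $H(s)=H_0+sH_1+s^2H_2$ that lie in $K^*$ for all real $s$. Viewed as a set of coefficient triples, $\mathcal Q$ is the dual cone of $\mathcal S$. Hence $\mathcal S$ is the dual cone of $\mathcal Q$.

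For $L>0$ let $Z:=L\bar X+\kappa e\in\operatorname{int}K$, and define

$$\psi(g'):=\inf\{\langle H(0),Z\rangle+\langle H(1),e\rangle:\ H\in\mathcal Q,\ H_2=g'\}.$$

A curve $H$ is determined by $H(0)$, $H(1)$ and $H_2$. A bound on the objective bounds the first two, because $Z,e\in\operatorname{int}K$. Thus $\psi$ is lower semicontinuous and the infimum is attained when finite. Also $\psi$ is nonnegative and sublinear, with $\psi(0)=0$. It is therefore the supremum of its linear minorants.

Let $\langle\cdot,X\rangle$ be such a minorant. Then

$$\langle H_0,Z+e\rangle+\langle H_1,e\rangle+\langle H_2,e-X\rangle\ge0\quad\text{for all }H\in\mathcal Q,$$

so $(Z+e,\,e,\,e-X)\in\mathcal S$.

Take $\kappa<\alpha<\beta<\kappa+L\gamma$. Then $Z$ has no eigenvalue in $[\alpha,\beta]$. For $\tau=1/(1+\lambda)$ we have $e-\tau(Z+e)=\tau(\lambda e-Z)$. So Theorem 4.1 applies with $r=1/(1+\beta)$ and $r'=1/(1+\alpha)$, and gives

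$$\frac{Z+\alpha\beta e}{(1+\alpha)(1+\beta)}-X\in K .$$

Pair this with $g$, take the supremum over $X$, and let $\alpha\downarrow\kappa$ and $\beta\uparrow\kappa+L\gamma$. We obtain

$$\psi(g)\le\frac{L\gamma\kappa+\kappa(1+\kappa+L\gamma)}{(1+\kappa)(1+\kappa+L\gamma)}\le2\kappa .$$

Thus for every $L$ there is $H\in\mathcal Q$ with $H_2=g$ and

$$L\langle H(0),\bar X\rangle+\kappa\langle H(0),e\rangle+\langle H(1),e\rangle\le2\kappa .$$

These curves have bounded coefficients. Let $H$ now denote a limit point as $L\to\infty$, so that $\langle H(0),\bar X\rangle=0$. Define

$$G(s):=(s-1)^2H_0+s(s-1)H_1+s^2H_2 .$$

For $s\ne1$ this equals $(s-1)^2H(s/(s-1))$. Moreover $G(1)=g$, $G_0=H(0)$ and $G_2=H(1)$. This proves (i) and (ii), together with

$$\kappa\langle G_0,e\rangle+\langle G_2,e\rangle\le2\kappa .$$

Apply (4.1) to $G_0$, to $G_2$, and to the two terms on the right of $2sG_1=G(s)-G(-s)$ with $s=\kappa^{-1/2}$. The result is

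$$|\langle G_i,X\rangle|\le2\kappa^{i/2}\|X\|,\qquad i=0,1,2. \tag{4.3}$$

It remains to bound $\kappa$. The polynomial $\langle G(s),\bar X\rangle$ is nonnegative and vanishes at $0$, so it equals $\gamma\kappa s^2$. The polynomial $\langle G(s),Y\rangle$ is nonnegative and vanishes at $1$, so its derivative vanishes there. Subtracting the two derivatives at $s=1$ and using (4.3) gives

$$2\gamma\kappa=\langle G_1+2G_2,\bar X-Y\rangle\le\varepsilon(2\sqrt\kappa+4\kappa)\le2\varepsilon\sqrt\kappa+\gamma\kappa .$$

Hence $\sqrt\kappa\le2\varepsilon/\gamma$, and (iii) follows from (4.3). ☐

**Example (continuation of Example 3.2).** For symmetric matrices with $M_0=I$, Theorem 4.1 follows from Kadison's inequality $M_2\succeq M_1^2$, because then $b\succeq(M_1-rI)(M_1-r'I)\succeq0$. The function $\psi$ imitates the variational formula for the parallel sum [2] of $Z$ and $I$.

In Theorem 4.2, a multiplier $g=\xi\xi^\top$ lies on the parabola $(\xi_0+s\xi_1)(\xi_0+s\xi_1)^\top$, where $\xi_0$ and $\xi_1$ are the components of $\xi$ in the kernel and range of $\bar X$. The theorem says that such a parabola exists even when there is no vector $\xi$ to split.

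## 5. Primal functions; proof of the main theorem.

Write $P(x,\mu)=\mu^m+\sum_{k=1}^ma_k(x)\mu^{m-k}$, with $a_k(0)=0$ for all $k$. We assume that $P$ is real-rooted on $B_1$, with largest root $f$.

### 5.1. Polynomial coefficients.

LEMMA 5.1. *Suppose the $a_k$ are polynomials of degree at most $2D$, where $D\ge1$, with coefficients bounded by $A$. There are $\delta\in(0,1]$ and $C$, depending only on $n,m,D,A$, with the following property. For every $y\in B_\delta\setminus\{0\}$ there is a function $\phi_y$, with $C^4$-norm at most $C$ on $B_\delta$, such that $\phi_y\le f$ on $B_\delta$, with equality at $0$ and $y$.*

*Proof.* All constants below depend only on $n,m,D,A$. Choose $\Lambda>0$ so that all roots lie in $[-\Lambda/2,\Lambda/2]$ for $x\in B_1$. The sum of the squared roots is a polynomial in $x$ with bounded coefficients. It is nonnegative on $B_1$ and vanishes at $0$, so

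$$|f(x)|\le C|x|\quad\text{on }B_1. \tag{5.1}$$

*Step 1: a hyperbolic polynomial.* The function $\eta(r):=\Lambda\cos(2D\arcsin r)$ is an even polynomial of degree $2D$. It takes the values $\pm\Lambda$ alternately at $2D+1$ points of $[-1,1]$. Put

$$r_*:=\sin\frac{\pi}{6D},\qquad r_0:=\sin\frac{\pi}{4D},\qquad r_1:=\sin\frac{\pi}{2D}.$$

Then $\eta$ decreases strictly on $[0,r_1]$, with values $\Lambda,\ \Lambda/2,\ 0,\ -\Lambda$ at $0,\ r_*,\ r_0,\ r_1$. For $(x,v)\in\mathbb R^n\times\mathbb R$ define the polynomials

$$h(x,v):=\eta\big(\sqrt{|x|^2+v^2}\big),\qquad q(x,v):=P(x,h(x,v)).$$

The degree of $q$ is at most $d:=2Dm$, and $q(0,0)=\Lambda^m$.

Let $\xi=(\xi_x,\xi_v)$ be a unit vector. By Rellich's theorem, the roots $\mu_j(r)$ of $P(r\xi_x,\cdot)$ can be chosen analytic on $(-1,1)$. On this interval

$$q(r\xi)=\prod_{j=1}^m\big(\eta(r)-\mu_j(r)\big).$$

Each factor has at least $2D$ zeros, none of them in $(-r_*,r_*)$. Hence $q(r\xi)$ has $d$ real zeros $\zeta_i$, counted with multiplicity, and

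$$q(r\xi)=\Lambda^m\prod_{i=1}^d(1-r/\zeta_i),\qquad|\zeta_i|\ge r_* .$$

It follows that $p(x,v,w):=w^dq(x/w,v/w)$ is hyperbolic with respect to $e=(0,0,1)$. The eigenvalues of $(r\xi,w)$ are the numbers $w-r/\zeta_i$. In particular,

$$\|X\|\le C|X|. \tag{5.2}$$

Let $K$ be the hyperbolicity cone of $p$.

*Step 2: placing the graph of $f$ in the boundary of $K$.* For $|x|<r_*$, the function $h(x,\cdot)$ decreases strictly on $[0,(r_1^2-|x|^2)^{1/2}]$, from a value above $\Lambda/2$ to $-\Lambda$. So this interval contains exactly one $v(x)$ with

$$h(x,v(x))=f(x).$$

Put $X(x):=(x,v(x),1)$. Consider the polygonal path from $e$ to $(x,0,1)$ to $X(x)$. Before the endpoint, $h$ exceeds the largest root of $P$, so $p\ne0$ and the eigenvalues remain positive. At the endpoint $p=0$. Thus $X(x)$ is a boundary point of $K$.

Let $\bar X:=X(0)=(0,r_0,1)$. Since $q(0,v)=\eta(v)^m$, the eigenvalues of $\bar X$ are $1-r_0/\zeta$, where $\zeta$ ranges over the zeros of $\eta$. The smallest positive one, $\gamma$, depends only on $D$.

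The inverse of $\eta|_{[0,r_1]}$ is Lipschitz on $[-\Lambda/2,\Lambda/2]$, and $v(x)^2=\eta^{-1}(f(x))^2-|x|^2$. Therefore (5.1) and (5.2) give

$$\|X(x)-\bar X\|\le C|x|. \tag{5.3}$$

*Step 3: the minorant.* Let $0<|y|\le\delta$, with $\delta$ small. Since $X(y)$ is a boundary point of the convex cone $K$, there is $g\in K^*$ with $\langle g,X(y)\rangle=0$ and $\langle g,e\rangle=1$. By (5.3), Theorem 4.2 applies with $Y=X(y)$ and $\varepsilon=C|y|$. Define

$$\Gamma(x):=G\big(x^\top y/|y|^2\big).$$

Theorem 4.2(iii) and (5.2) give $|G_i|\le C|y|^i$. So $\Gamma$ is a quadratic polynomial map whose coefficients are bounded independently of $y$. Write $\Gamma=(\Gamma_x,\Gamma_v,\Gamma_w)$. Since $\Gamma(x)\in K^*$ and $X(x)\in K$,

$$\Gamma_x(x)^\top x+\Gamma_v(x)\,v(x)+\Gamma_w(x)\ge0\quad\text{on }B_\delta. \tag{5.4}$$

By Theorem 4.2(ii), equality holds at $x=0$ and $x=y$.

We have $\Gamma_w(y)=1$, so $\Gamma_w=1+O(\delta)$ on $B_\delta$. Equality at $0$ then gives $\Gamma_v=-1/r_0+O(\delta)$. For small $\delta$, the function

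$$v_y(x):=-\frac{\Gamma_x(x)^\top x+\Gamma_w(x)}{\Gamma_v(x)}=r_0+O(\delta)$$

therefore has uniformly bounded $C^4$-norm on $B_\delta$ and satisfies $|(x,v_y(x))|<r_1$ there.

Inequality (5.4) says that $v(x)\le v_y(x)$, with equality at $0$ and $y$. Since $h(x,\cdot)$ is decreasing on the interval concerned, $\phi_y(x):=h(x,v_y(x))$ has the required properties. ☐

### 5.2. Smooth coefficients.

Interpolating the coefficients may destroy real-rootedness. To prevent this we separate the roots, using the following known lemma [17], [23]. We include a short proof.

LEMMA 5.2. *There is $c>0$, depending only on $m$, with the following property. Let $R$ be monic with real roots $\lambda_1\ge\dots\ge\lambda_m$, and let $s>0$. Then $(1+s\partial_\mu)^{m-1}R$ has real roots $\mu_1>\dots>\mu_m$ satisfying*

$$\mu_j-\mu_{j+1}\ge cs,\qquad|\mu_j-\lambda_j|\le m^2s .$$

*Proof.* By scaling, assume $s=1$. The function $1+R'/R$ decreases strictly on each interval free of poles. So passing from $R$ to $R+R'$ lowers the multiplicity of each root by one, and creates one simple root in each gap and one below the smallest root. No ordered root increases, and their sum decreases by $m$. This proves real-rootedness and the displacement bound. The same argument shows that $m-1$ steps leave only simple roots, for every nonzero real-rooted polynomial of degree at most $m$.

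Suppose no $c$ exists. After translations, there are real-rooted $R_\nu$ such that two roots of $(1+\partial_\mu)^{m-1}R_\nu$ tend to $0$. Normalize the coefficient vector of $R_\nu$ to have length one, and take a limit point $R_\infty\ne0$. By Hurwitz's theorem, $R_\infty$ has no nonreal roots. But $(1+\partial_\mu)^{m-1}R_\infty$ has a multiple root at $0$, a contradiction. ☐

*Proof of Theorem 2.3(ii).* Constants now depend only on $n,m,A$. Fix $y$ with $0<|y|\le1$ and write $\rho=\rho_y$, so that $\rho\le5$ on $B_1$.

Lemma 2.1 gives polynomials $\tilde a_k$ of degree less than $4m$, with bounded coefficients, such that $|a_k-\tilde a_k|\le C\rho^m$ on $B_1$. Let $\tilde P$ be the monic polynomial with these coefficients. For a constant $L$ to be chosen, define

$$\hat P(x,\mu):=\big(1+L\rho(x)\partial_\mu\big)^{m-1}\tilde P(x,\mu).$$

At $x=0$ and $x=y$ this equals $P(x,\mu)$.

At any other $x\in B_1$ put $s=L\rho(x)>0$. Let $\mu_j$ be the roots of $P_s:=(1+s\partial_\mu)^{m-1}P(x,\cdot)$. By Lemma 5.2, the intervals $[\mu_j-cs/3,\mu_j+cs/3]$ are disjoint. At the two endpoints of each one, $P_s$ has opposite signs and

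$$|P_s|\ge(cL/3)^m\rho^m .$$

These endpoints satisfy $|\mu|\le C(1+s)$. For $l\le m-1$, the polynomial $(1+s\partial_\mu)^{m-1}\mu^l$ is homogeneous of degree $l$ in $(s,\mu)$. So at the same endpoints

$$|\hat P-P_s|\le C\rho^m(1+s)^{m-1}\le C(1+5L)^{m-1}\rho^m ,$$

with $C$ independent of $L$.

Fix $L$ so large that $C(1+5L)^{m-1}<(cL/3)^m$. Then $\hat P(x,\cdot)$ has a root in each of the $m$ intervals. Thus $\hat P$ is real-rooted on $B_1$, and its largest root $\hat f$ satisfies

$$|\hat f-f|\le C\rho_y\quad\text{on }B_1. \tag{5.5}$$

The coefficients of $\hat P$ are polynomials in $x$ of degree at most $8m$, with bounds independent of $y$. Also $\hat P(0,\mu)=\mu^m$. Lemma 5.1 therefore provides a radius $\delta$ and a $C^4$-bound that do not depend on $y$. If $|y|\le\delta$, it gives a minorant $\phi_y$ of $\hat f$ that is active at $0$ and $y$. By (5.5), $\phi_y\le f+C\rho_y$, and $\phi_y=f$ at these two points. Lemma 2.2 completes the proof. ☐

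## 6. Link to cone reduction and spectral functions.

COROLLARY 6.1. *Let $K\subset E$ be any hyperbolicity cone and $\bar X$ any boundary point. There are a pointed closed convex cone $\mathcal C\subset\mathbb R^N$ and a polynomial map $F:E\to\mathbb R^N$ of degree at most four such that, for $X$ near $\bar X$,*

$$X\in K\iff F(X)\in\mathcal C .$$

*Moreover, $F(\bar X)=0$ and $JF(\bar X)e\in\operatorname{int}\mathcal C$.*

*Proof.* Let $f(X)$ be the largest root of $p(X+\mu e)/p(e)$. Then $K=\{f\le0\}$ and $f(\bar X)=0$. By Theorem 2.3 we can write $f=\sigma\circ F$ as in (2.1). Take $\mathcal C=\{\sigma\le0\}$, which is pointed because the multipliers span $\mathbb R^N$. Finally, $f(\bar X+\tau e)=-\tau$ gives $\sigma(JF(\bar X)e)=-1$. ☐

**Remark 6.2.** The last inclusion gives Robinson's constraint qualification. The definition of cone reducibility in [4] also asks that $JF(\bar X)$ be onto. This cannot be required here, even for spectrahedral cones, because it would make $K$ locally diffeomorphic to its tangent cone. For example, the cone over $\{v\ge u_1^2+u_2^2+|u_1u_2|\}$ is an intersection of two quadratic cones. At the point corresponding to $u=0$, $v=0$, its tangent cone is a half-space, but its boundary is not smooth in any neighborhood.

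The uniform constants in Theorem 2.3 give a transfer principle. The function $\theta$ below need not be convex.

COROLLARY 6.3. *Let $\lambda(x)\in\mathbb R^d$ be the ordered roots of a $C^\infty$ real-rooted family. If $\theta:\mathbb R^d\to\mathbb R$ is invariant under permutations and $C^4$-decomposable at $\lambda(\bar x)$, then $\theta\circ\lambda$ has quartic structure at $\bar x$. In particular, the sum of the $k$ largest roots has quartic structure for every $k$.*

*Proof.* By Lemma 2.2, $\theta$ has quartic structure at $\lambda(\bar x)$, with some set $\Delta_\theta$. Let $S$ be the group of permutations fixing $\lambda(\bar x)$. For $\phi\in\Delta_\theta$ consider the real-rooted family

$$P_\phi(x,\mu):=\prod_{\pi\in S}\big(\mu-\phi(\pi\lambda(x))\big).$$

Its coefficients are polynomials in $\lambda(x)$ that are symmetric within each cluster of roots coinciding at $\bar x$. By splitting, they are $C^\infty$ on a fixed ball, with derivative bounds uniform in $\phi$. At $\bar x$ all roots of $P_\phi$ equal $\theta(\lambda(\bar x))$.

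By symmetry of $\theta$, the largest roots $f_\phi$ satisfy $\theta\circ\lambda=\max_\phi f_\phi$ near $\bar x$. After translation and rescaling, Theorem 2.3(ii) represents all the $f_\phi$ on a common ball, by uniformly bounded sets of quartic polynomials active at $\bar x$. The closed convex hull of their union represents $\theta\circ\lambda$.

For the last assertion, a finite polyhedral convex function is locally the maximum of its active affine pieces, so it is decomposable. ☐

## 7. Link to second-order epi-derivatives.

Let $f$ have quartic structure at $\bar x$, as do the functions in Theorem 2.3 and Corollary 6.3. Define

$$\mathcal J:=\{(\nabla\phi(\bar x),\nabla^2\phi(\bar x)):\phi\in\Delta\},\qquad\mathcal H(g):=\{H:(g,H)\in\mathcal J\}.$$

The set $\mathcal J$ is compact and convex. By the subdifferential rule for a maximum [20, Theorem 10.31], $f$ is regular near $\bar x$, with

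$$\partial f(x)=\{\nabla\phi(x):\phi\in\Delta,\ \phi(x)=f(x)\}. \tag{7.1}$$

In particular, $\partial f(\bar x)$ is the projection of $\mathcal J$ onto its first component. As in [14], [16], let $\mathcal V$ be the subspace parallel to the affine hull of $\partial f(\bar x)$, and let $\mathcal U=\mathcal V^\perp$.

The following consequences need no transversality assumption. The arguments are the usual ones for composite functions [4], [21].

COROLLARY 7.1. *If $f$ has quartic structure at $\bar x$, then the following hold:*

(i) *For small $z$ we have $\partial f(\bar x+z)\subset\partial f(\bar x)+B_{C|z|}$, and*

$$f(\bar x+z)=f(\bar x)+\max_{(g,H)\in\mathcal J}\big\{g^\top z+\tfrac12z^\top Hz\big\}+O(|z|^3).$$

(ii) *The function $f$ is twice epi-differentiable at $\bar x$ for every $\bar g\in\partial f(\bar x)$, with*

$$\mathrm d^2f(\bar x|\bar g)(w)=\begin{cases}\max_{H\in\mathcal H(\bar g)}w^\top Hw&\text{if }\mathrm df(\bar x)(w)=\bar g^\top w,\\+\infty&\text{otherwise.}\end{cases}$$

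(iii) *For $\bar g\in\operatorname{ri}\partial f(\bar x)$ and small fixed $\delta>0$, the localized $\mathcal U$-Lagrangian satisfies, as $u\to0$ in $\mathcal U$,*

$$\min_{v\in\mathcal V\cap B_\delta}\{f(\bar x+u+v)-\bar g^\top v\}=f(\bar x)+\bar g^\top u+\tfrac12\max_{H\in\mathcal H(\bar g)}u^\top Hu+O(|u|^3).$$

*Proof.* Item (i) follows from (7.1) and Taylor's formula, because every $\phi\in\Delta$ is active at $\bar x$. For the other items, translate and subtract an affine function so that $\bar x=0$, $f(0)=0$ and $\bar g=0$.

If $\mathrm df(0)(w)>0$, the second-order difference quotients tend to $+\infty$ along all directions converging to $w$. If $\mathrm df(0)(w)=0$, the pairs $(0,H)\in\mathcal J$ give the lower bound in (ii). In this case $g^\top w\le0$ throughout $\mathcal J$, so for every $z$

$$\lim_{\tau\downarrow0}\frac{f(\tau w+\frac12\tau^2z)}{\frac12\tau^2}=\max\{g^\top z+w^\top Hw:(g,H)\in\mathcal J,\ g^\top w=0\}.$$

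By the minimax theorem, the infimum of the right side over $z$ is $\max_{H\in\mathcal H(0)}w^\top Hw$. A diagonal choice of $z$ gives the matching upper epi-limit.

For (iii), $\partial f(0)$ lies in $\mathcal V$ and contains a ball of $\mathcal V$ about $0$. Put

$$\ell(u,v):=\max_{(g,H)\in\mathcal J}\{g^\top v+\tfrac12u^\top Hu\}.$$

For some $c>0$, the quantity $c|v|-C|u|^2$ is a lower bound for $\ell(u,v)$ on $\mathcal V$, and for $f(u+v)$ on $\mathcal V\cap B_\delta$. Both functions are at most $C|u|^2$ at $v=0$. So both attain their minima in $v$ where $|v|\le C|u|^2$. There they differ by $O(|u|^3)$, by (i). The minimax theorem gives $\min_{v\in\mathcal V}\ell(u,v)=\frac12\max_{H\in\mathcal H(0)}u^\top Hu$. ☐

The expansion in (i), with remainder $o(|z|^2)$, holds for every $C^2$-decomposable function. When the subdifferential is $\{0\}$, its main term is even in $z$. This is why $\max\{x,0\}^2$ is not decomposable at $0$.

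## 8. Link to partly smooth functions.

For a $C^2$ symmetric matrix function $A(x)$, the largest eigenvalue has a stronger property than (1.1). Let the columns of $W(x)$ be a $C^2$ orthonormal basis for the invariant subspace of the top cluster of $m$ eigenvalues. One may take for $\Delta$ the functions

$$\langle Y,W(x)^\top A(x)W(x)\rangle,\qquad Y\succeq0,\quad\operatorname{tr}Y=1 .$$

All of them are active at every nearby point where the multiplicity is $m$. Activity of this kind along a manifold is what gives continuity of the subdifferential in [16, Theorem 7.3].

Real-rootedness does not imply this stronger property, even for a function that is partly smooth in the sense of Lewis [15]. The use of a form that is not a sum of squares to obstruct a smooth representation is in the spirit of [5].

THEOREM 8.1. *The function (3.1) has quartic structure at $0$ and is partly smooth there relative to $\mathcal M=\{v=0\}$. However, it has no $C^2$-decomposition (1.1) at $0$ in which every $\phi\in\Delta$ is active on a common neighborhood of $0$ in $\mathcal M$.*

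*Proof.* Theorem 2.3 gives quartic structure, and hence regularity. We have $f=0$ on $\mathcal M$ and $f\ge|v|/2$. Since $f$ is positively homogeneous in $v$, the support function of $\partial f(u,0)$ is $(u',v)\mapsto f(u,v)$, which depends continuously on $u$. These are the four conditions for partial smoothness.

Suppose a decomposition of the stated kind exists. Each $\phi\in\Delta$ vanishes on $\mathcal M$ near $0$. Put $g_\phi(u):=\nabla_v\phi(u,0)$. Homogeneity in $v$ gives, for small $u$ and all $v$,

$$f(u,v)=\max_{\phi\in\Delta}g_\phi(u)^\top v. \tag{8.1}$$

On the open cone $\mathcal O:=\{v:\mathbf 1^\top v>|v|/2\}$ we have $f=\mathbf 1^\top v+\sqrt\Theta$. This cone contains the coordinate vectors $e_i$. It also contains one of $\pm s$ for each $s\in\{-1,1\}^3$.

Since $\Theta(e_1,e_2)=1$, for small $\tau>0$ there is $\phi_\tau\in\Delta$ with

$$g_{\phi_\tau}(\tau e_1)^\top e_2=1+\tau,\qquad g_{\phi_\tau}(0)^\top e_2\le1 .$$

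Let $\phi$ be a limit point of $\phi_\tau$ as $\tau\downarrow0$, and define the bilinear form $\ell(u,v):=v^\top Jg_\phi(0)u$. Convergence takes place in $C^2$, so

$$g_\phi(0)^\top e_2=1,\qquad\ell(e_1,e_2)\ge1. \tag{8.2}$$

By (8.1), $g_\phi(0)^\top v\le\mathbf 1^\top v$ on $\mathcal O$, with equality at the interior point $e_2$. Thus $g_\phi(0)=\mathbf 1$. Applying (8.1) at $\pm\tau u$ and letting $\tau\downarrow0$ now yields

$$|\ell(u,v)|\le\sqrt{\Theta(u,v)}\qquad\text{for all }u\in\mathbb R^3,\ v\in\mathcal O .$$

We have $\Theta(e_2,e_1)=0$, and $\Theta(s,s)=0$ for every sign vector $s$. Hence $\ell(e_2,e_1)=0$ and $\ell(s,s)=0$. Multiplying the last equation by $s_1s_2$ and summing over all sign vectors gives $\ell(e_1,e_2)+\ell(e_2,e_1)=0$. So $\ell(e_1,e_2)=0$, contradicting (8.2). ☐

In particular, the polynomial in Example 3.3 is not the characteristic polynomial of any $C^2$ symmetric matrix function near $0$.

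## 9. Conclusion.

At a given point, the decomposability of a maximum eigenvalue function requires only real roots and sufficiently smooth coefficients. By Theorem 2.3, quartic primal functions and one compact multiplier set always suffice. Corollary 6.1 gives the corresponding local description of every hyperbolicity cone, whether or not it is spectrahedral, and Corollary 7.1 supplies the second-order objects. The parabolas of Theorem 4.2 do the work that eigenvectors do in the matrix case.

Theorem 8.1 identifies something that symmetry adds: primal functions that stay active along the whole set of constant multiplicity. In the example that set has dimension three. We do not know whether activity can always be preserved along a curve of constant multiplicity, nor whether the smoothness order $4m$ can be lowered substantially.
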